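\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Int}{\operatorname{int}}

\title{\LARGE \bf Topological Obstructions to the Convex Search\\ for Stable Hybrid Limit Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transverse contraction reduces the verification of a hybrid limit cycle to pointwise linear matrix inequalities (LMIs). This paper asks whether the systems that pass this test on a fixed invariant tube form a connected set, as they must if a change of variables is to make the search over systems convex too. We show that the set is connected in state dimensions two and three, and has infinitely many components in every dimension from four upward. The obstruction is a sequence of mod 2 invariants of the return map. These survive the addition of states, and force extra periodic orbits along deformations. As an example, we give a reset law that reaches its limit cycle in two impacts, but cannot be deformed through certified systems into a law that reaches it in one.
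\end{abstract}

\section{Introduction}

Walking robots and other machines with impacts operate on hybrid limit cycles, in which smooth motion alternates with sudden resets \cite{westervelt}. Building on \cite{manchester}, Tang and Manchester \cite{tang} gave LMIs for a transverse contraction metric, which certify that an invariant region contains a single attracting cycle. For a given system, the search for this metric is convex. They proposed control design and the identification of stable models as further applications. There the system is also unknown, and the LMIs are no longer jointly convex.

This paper takes up the resulting question: can any two hybrid systems certified on the same region be deformed into one another without losing the certificate? The metric and the cycle may both move during the deformation. If the answer is negative, no continuous parameterization by a convex set covers all certified systems, and a design method that moves continuously among them is confined by its initial guess.

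The corresponding question for linear systems is well studied. The full-order stabilizing output feedback controllers of a plant form at most two components, which merge when a controller state is added \cite{lqg}. Sparsity constraints can produce many components \cite{feng}. Topological obstructions to LMI reformulations, including those for robust linear design, are studied in \cite{lmi}.

For nonlinear systems, the closest results concern equilibria of flows. Jongeneel and Schwan \cite{js} connected any two vector fields that have convex Lyapunov functions. Kvalheim \cite{kvalheim} proved that the globally asymptotically stable vector fields on $\R^n$ form a connected space for $n\ne4,5$, and that those with a hyperbolic equilibrium form a weakly contractible space for every $n$; see also \cite{jongeneel}. For maps, Gon\c calves and Kelly \cite{gk} proved that the continuous self-maps of a ball with exactly one fixed point form a path-connected space. Their result does not involve stability. We know of no earlier treatment of the question for hybrid cycles, or for smooth stable self-maps of a ball.

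We answer it in every state dimension $n$. The certified systems form a connected set if $n\le3$, and have infinitely many components if $n\ge4$. The first range includes the dimension of the rimless wheel, and the second begins with that of the compass-gait walker. In terms of return maps, the smooth maps of an $m$-ball into its interior that contract some Riemannian metric form a connected set exactly when $m\le2$.

The tool behind the obstruction is classical. It is Pontryagin's count of framed circles \cite{pontryagin}, which also underlies one-parameter fixed point theory \cite{dimovski,gn}. The idea of looking for one mod 2 invariant per period comes from the pseudoisotopy obstructions of Hatcher and Wagoner \cite{hw}. Related topology disconnects spaces of Anosov diffeomorphisms in high dimensions \cite{fg}. Our proofs use no pseudoisotopy theory. Because a reset need not be invertible, the examples can be written down directly.

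Section II formulates the problem, and Section III reduces it to the return map. Section IV proves connectedness for $n\le3$. Section V constructs the invariants for $n\ge4$ and derives their consequences. Section VI works through an example, and Section VII concludes.

\section{Preliminaries and Problem Formulation}

Let $n=m+1\ge2$ and write $x=(\theta,y)\in\R\times\R^m$. Let $Y\subset\R^m$ be the closed ball of radius $2$ about the origin. The region to be verified is the tube $K=[0,1]\times Y$. The switching surface is its flat end $S=\{1\}\times Y$, with normal $z=(1,0)$. A prime denotes transposition. We consider systems
\begin{equation}
\dot x=f(x)\quad(x\notin S),\qquad x^+=g(x)\quad(x\in S),
\end{equation}
with $f$ and $g$ smooth. The system is \emph{admissible} if $z'f>0$ on $K$, if $f$ points strictly inward along $[0,1]\times\partial Y$, and if $g(S)\subset[0,1)\times\Int Y$. Every solution then stays in $K$ and meets $S$ repeatedly and transversally. The admissible systems form a convex set, which we give the $C^1$ topology.

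Put $A=\partial f/\partial x$, $Q=ff'$ and $G=\partial g/\partial x$, where $g$ is extended to be independent of $\theta$. The conditions of \cite{tang} are as follows.

\begin{definition}[Certificate]
An admissible system is \emph{certified} if there are a smooth matrix function $W\succ0$ on $K$, a constant $\lambda>0$, and functions $\rho,\zeta\ge0$ and $\alpha>0$ such that
\begin{align}
WA'+AW-\dot W+2\lambda W-\rho Q&\preceq0&&\text{on }K,\label{eq:flow}\\
\alpha f-Wz&=0&&\text{on }S,\label{eq:orth}\\
\begin{bmatrix}W+\zeta Q&WG'\\GW&W\circ g\end{bmatrix}&\succeq0&&\text{on }S.\label{eq:jump}
\end{align}
The set of certified systems is denoted by $\mathcal H_n$.
\end{definition}

The lower right block of (\ref{eq:jump}) is printed as $W(x)$ in \cite{tang}. It measures a displacement after the jump, so we evaluate it at $g(x)$.

\begin{problem}
Determine the dimensions $n$ for which $\mathcal H_n$ is connected.
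\end{problem}

For $x\in K$, let $T(x)$ be the time taken to reach $S$, and let $(1,\Pi(x))$ be the point of arrival. The map $(T,\Pi)$ is smooth and has invertible Jacobian, since flowing backward inverts it. The \emph{return map}
\[
P(y)=\Pi(g(1,y))
\]
sends $Y$ into $\Int Y$ and depends continuously on $(f,g)$ in the $C^1$ topology. Powers of maps denote iterates.

\begin{definition}[Stable return maps]
$\mathcal C_m$ is the set of smooth maps $P:Y\to\Int Y$ such that $\max_Y\|D(P^N)\|<1$ for some $N\ge1$.
\end{definition}

This set is open in the $C^1$ norm, so its components are open and polygonally connected.

Call a fixed point $p$ \emph{linearly stable} if $DP(p)$ has spectral radius less than one. A smooth map $P:Y\to\Int Y$ lies in $\mathcal C_m$ exactly when it has a linearly stable fixed point attracting all of $Y$. One direction is Banach's theorem. For the other, choose an ellipsoidal norm and a small closed ball $V$ about $p$ in that norm, on which $DP$ has operator norm at most $\kappa<1$. The open sets $P^{-j}(\Int V)$ increase and cover $Y$. Hence some iterate maps $Y$ into $V$, and $D(P^N)\to0$ uniformly.

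\section{Contraction Conditions and the Return Map}

We first show that the LMIs are exact, so that any obstruction is a property of stability itself. The construction follows the usual pattern of converse theorems; see \cite{giesl} for smooth periodic orbits.

\begin{theorem}\label{th:exact}
An admissible system is certified if and only if $P\in\mathcal C_m$. In that case, if $f$ is polynomial, $W$ and $\alpha$ can be taken polynomial and $\rho,\zeta$ constant.
\end{theorem}

\begin{proof}
Write $M=W^{-1}$ and $|\delta|_M^2=\delta'M\delta$. Under (\ref{eq:orth}), a vector $\delta$ at a point of $S$ is tangent to $S$ exactly when $(M\delta)'f=0$. By the Schur complement, (\ref{eq:jump}) is equivalent to
\begin{equation}\label{eq:schur}
W-WG'(M\circ g)GW+\zeta Q\succeq0.
\end{equation}

Suppose the system is certified, and take $\delta_0=(0,v)$ at $(1,y)$. Evaluating (\ref{eq:schur}) on $M\delta_0$ gives $|G\delta_0|_M\le|\delta_0|_M$. Transport $G\delta_0$ by $\dot\delta=A\delta$ until the next impact, at time $\tau$. The vector $\delta_1=(0,DP(y)v)$ differs from $\delta(\tau)$ by a multiple of $f$.

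Solve $\dot\eta=-A'\eta$ with $\eta(\tau)=M\delta_1$. Then $\eta'f\equiv0$ and $\eta'\delta$ is constant. By (\ref{eq:flow}), $\frac d{dt}(\eta'W\eta)\ge2\lambda\eta'W\eta$. Therefore
\[
|\delta_1|_M^2=\eta(0)'G\delta_0\le e^{-\lambda\tau}|\delta_1|_M|\delta_0|_M.
\]
Since $\tau$ has a positive lower bound, $P$ uniformly contracts a Riemannian metric on $Y$. Thus $P\in\mathcal C_m$.

Conversely, suppose $\max\|D(P^N)\|<1$, and put $M_0=\sum_{j=0}^{N-1}D(P^j)'D(P^j)$. Telescoping gives
\begin{equation}\label{eq:tel}
DP'(M_0\circ P)DP\prec M_0.
\end{equation}
For $\epsilon,\mu>0$ define
\begin{equation}\label{eq:metric}
M=e^{2\mu T}\big(\epsilon\,DT'DT+D\Pi'(M_0\circ\Pi)D\Pi\big).
\end{equation}
Along the flow and its linearization, $\dot T=-1$, while $\Pi$, $DT\delta$ and $D\Pi\delta$ are constant. Hence $\dot M+A'M+MA=-2\mu M$. So (\ref{eq:flow}) holds strictly with $\lambda=\mu/2$ and $\rho=0$.

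For $\delta=(0,v)$ tangent to $S$ we have $DT\delta=0$. Also $D\Pi f=0$, so $\delta'Mf=0$. Thus $Mf$ is a multiple of $z$ on $S$. The multiple is positive because $z'f>0$, and (\ref{eq:orth}) follows.

For such $\delta$ we have $|\delta|_M^2=v'M_0v$. As $\epsilon,\mu\to0$, the quantity $|G\delta|_M^2$ tends to $v'DP'(M_0\circ P)DPv$, uniformly for $y\in Y$ and $|v|=1$. By (\ref{eq:tel}), for small $\epsilon,\mu$ the matrix $W-WG'(M\circ g)GW$ is positive definite on $f^\perp$. Finsler's lemma and compactness give a constant $\zeta$ making (\ref{eq:schur}) strict.

Finally, let $f$ be polynomial. Approximate $W$ and $\alpha$ in $C^1$ by polynomials $\tilde W=\tilde W'$ and $\tilde\alpha$. The polynomial $r(y)=(\tilde\alpha f-\tilde Wz)(1,y)$ is $C^1$-small, and
\[
\tilde W+rz'+zr'-(z'r)zz'
\]
satisfies (\ref{eq:orth}) exactly, with multiplier $\tilde\alpha$. The strict inequalities persist.
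\end{proof}

\begin{theorem}\label{th:components}
The map $(f,g)\mapsto P$ induces a bijection between the components of $\mathcal H_n$ and those of $\mathcal C_m$. Every component contains a system with $f=(1,-y)$ and a polynomial reset.
\end{theorem}

\begin{proof}
By Theorem \ref{th:exact}, $\mathcal H_n$ is open in a convex set, so its components are its path components. Let $\Sigma_\epsilon(P)$ be the system with flow $(1,-y)$ and reset $(1-\epsilon,P(y))$. Its return map is $e^{-\epsilon}P$, which lies in the component of $P$ for small $\epsilon$. This proves surjectivity. Polynomial approximation of $P$ gives the last claim. By compactness, $\Sigma_\epsilon$ also lifts any given path in $\mathcal C_m$ to $\mathcal H_n$ once $\epsilon$ is small.

It remains to join a certified system $(f,g)$ with return map $P$ to $\Sigma_\epsilon(P)$, for all small $\epsilon$. Slide each point $g(1,y)$ forward along its solution, interpolating its $\theta$-coordinate linearly to $1-\epsilon$. This leaves the return map unchanged. The resulting reset is $(1-\epsilon,P_\epsilon)$, where $P_\epsilon\to P$ in $C^1$ as $\epsilon\to0$. Now take the straight segment from this system to $\Sigma_\epsilon(P)$. Its members are admissible, and their return maps tend to $P$ in $C^1$, uniformly along the segment. They are therefore certified for small $\epsilon$.
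\end{proof}

\section{Connectedness in Dimensions Two and Three}

If a return map sends each of a nested sequence of discs into the next, it can be shrunk to a constant. The successive images of a noninvertible map may, however, have holes. We show that in the plane the map can be deformed until these holes can be filled.

\begin{theorem}\label{th:low}
$\mathcal H_2$ and $\mathcal H_3$ are connected.
\end{theorem}

\begin{proof}
The constant maps form a convex subset of $\mathcal C_m$. By Theorem \ref{th:components}, it suffices to join each $P\in\mathcal C_m$, $m\le2$, to a constant.

\emph{Step 1: finite-time convergence.} Let $p$, $V$ and $\kappa$ be as in Section II. Choose a smooth $\chi:Y\to[0,1]$, supported in $V$ and equal to one near $p$. The maps $p+(1-t\chi)(P-p)$, $0\le t\le1$, agree with $P$ outside $V$. Inside $V$ they multiply the distance to $p$ by at most $\kappa$. They therefore lie in $\mathcal C_m$. The last of them, $u$, is constant near $p$, so $u^N\equiv p$ for some $N\ge2$. Let $Y_N\subset\Int Y$ be a closed ball about $p$ on which $u=p$.

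\emph{Step 2: continuous deformations suffice.} Call a continuous map $v:Y\to\Int Y$ \emph{deadbeat} if $v=p$ on $Y_N$ and some iterate of $v$ is constant. Suppose there is a homotopy of deadbeat maps from $u$ to the constant $p$.

Choose a closed ball $B_0\subset\Int Y_N$ about $p$. Among the continuous maps $Y\to\R^m$ equal to $p$ on $B_0$, let $O$ consist of those with $v(Y)\subset\Int Y$ and $v^j(Y)\subset\Int B_0$ for some $j$. The set $O$ is open in the uniform norm, and its smooth members lie in $\mathcal C_m$. Subdivide the homotopy finely and mollify the maps at the interior subdivision points. They still equal $p$ on $B_0$. The polygonal path through them lies in $O$, and hence in $\mathcal C_m$.

If $m=1$, the sets $u^j(Y)$ are nested intervals containing $p$. Each map $p+s(u-p)$, $0\le s\le1$, sends each interval into the next, so this is the required homotopy. From now on $m=2$.

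\emph{Step 3: nested regions.} A \emph{region} will mean a compact connected planar surface with smooth boundary. There are regions
\[
Y=Y_0\supset Y_1\supset\dots\supset Y_N
\]
with $Y_{j+1}\subset\Int Y_j$ and $u(Y_j)\subset Y_{j+1}$. To construct them, descend from $j=N-1$ to $j=1$. The compact connected set $Y_{j+1}\cup u^j(Y)$ lies in the open set $\Int Y\cap u^{-1}(\Int Y_{j+1})$. Take for $Y_j$ a region in this open set that is a neighbourhood of the compact set.

The \emph{holes} of a region are the bounded components of its complement. They are finitely many open discs with disjoint closures. For $i\le j$, let $Y_{j,i}$ be the union of $Y_j$ with those of its holes that are contained in $Y_i$. Thus $Y_{j,j}=Y_j$, and $Y_{j,0}$ is a disc. Whenever the sets are defined,
\[
Y_{j,i+1}\subset Y_{j,i}\subset Y_i,\qquad Y_{j+1,i}\subset Y_{j,i}.
\]
For the last inclusion, note that a component of $\R^2\setminus Y_j$ meeting a hole of $Y_{j+1}$ is contained in that hole. We use two facts.

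(a) A loop in $Y_{j,i}$ that is contractible in $Y_i$ is contractible in $Y_{j,i}$. Indeed, each hole of $Y_{j,i}$ contains a point outside $Y_i$. The plane with one such point removed from each hole contains $Y_i$ and retracts onto $Y_{j,i}$.

(b) Two maps of a disc into a region that agree on the boundary are homotopic relative to the boundary. Indeed, a region has the homotopy type of a graph, so its second homotopy group vanishes.

\emph{Step 4: filling the holes.} For $j=0,\dots,N-1$ we construct a map $u_j$, homotopic to $u$ through deadbeat maps, such that $u_j=u$ on $Y_j$ and
\begin{align}
u_j(Y_{j,i})&\subset Y_{j+1,i+1}&&(0\le i\le j),\label{eq:ind1}\\
u_j(Y_{l,0})&\subset Y_{l+1,0}&&(0\le l\le j).\label{eq:ind2}
\end{align}
Take $u_0=u$, and suppose $u_j$ is given with $j\le N-2$.

Let $\Delta$ be the closure of a hole of $Y_{j+1}$, and let $d\le j$ be the largest index with $\Delta\subset Y_d$. Then $\Delta\subset Y_{j+1,d}\subset Y_{j,d}$, so (\ref{eq:ind1}) gives $u_j(\Delta)\subset Y_{j+1,d+1}$. On $\partial\Delta$ we have $u_j=u$. This boundary loop lies in $Y_{j+2}$, and $u|_\Delta$ contracts it in $Y_{d+1}$. By (a), it extends to a map $\Delta\to Y_{j+2,d+1}$. By (b), this extension is homotopic to $u_j|_\Delta$ within $Y_{j+1,d+1}$, relative to $\partial\Delta$.

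Perform these homotopies on all the holes of $Y_{j+1}$, and call the result $u_{j+1}$. Every intermediate map equals $u$ on $Y_{j+1}$, and sends each set in the following chain into the next:
\begin{multline*}
Y_{0,0}\supset\dots\supset Y_{j+1,0}\supset Y_{j+1,1}\supset\dots\supset Y_{j+1,j+1}\\
\supset Y_{j+2}\supset\dots\supset Y_N\supset\{p\}.
\end{multline*}
For $Y_{l,0}$ with $l\le j$, this follows from (\ref{eq:ind2}), since all altered values lie in $Y_{j+1,0}$. For $Y_{j+1,i}$ with $i\le j$, it holds because the filled holes have $d\ge i$, and $Y_{j+1,d+1}\subset Y_{j+1,i+1}$. On the remaining sets the map is $u$. Every intermediate map is therefore deadbeat.

The final map sends a hole with $d\ge i$ into $Y_{j+2,d+1}\subset Y_{j+2,i+1}$, and sends $Y_{j+1}$ into $Y_{j+2}$. This gives (\ref{eq:ind1}) for $j+1$. Its case $i=0$ gives the one new inclusion in (\ref{eq:ind2}).

\emph{Step 5: shrinking.} The discs $Y_{0,0},\dots,Y_{N,0}$ are strictly nested, and $u_{N-1}$ sends each into the next. By the Schoenflies theorem there is a homeomorphism $\Phi$ of $Y$, with $\Phi(p)=0$, taking them to round discs about the origin. The maps $y\mapsto\Phi^{-1}(s\,\Phi(u_{N-1}(y)))$, $0\le s\le1$, again send each disc into the next, and equal $p$ on $Y_N$. They complete the homotopy required in Step 2.
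\end{proof}

\section{Obstructions in Dimensions Four and Higher}

Fact (b) fails for regions in $\R^3$. We now show that Theorem \ref{th:low} fails there as well. Throughout this section $m\ge3$.

Let $U\subset\R^{m+1}$ be open, and let $F:U\to\R^m$ be continuous with compact zero set. After a small perturbation, the zeros form finitely many circles, whose normal bundles are framed by $DF$. Their framed cobordism class is an element
\[
\deg(F,U)\in\pi_{m+1}(S^m)=\Z/2.
\]
We use the following standard properties \cite{pontryagin,gmv}.

\begin{itemize}
\item[(D1)] The degree is zero if $F$ has no zeros. If finitely many disjoint open sets $U_i\subset U$ cover the zeros, then $\deg(F,U)=\sum_i\deg(F,U_i)$.
\item[(D2)] If a continuous map to $\R^m$ on a relatively open subset of $\R^{m+1}\times[0,1]$ has compact zero set, its slices at $0$ and $1$ have the same degree.
\item[(D3)] The degree is unchanged by invertible affine changes of the domain, invertible linear changes of the target, and products with an identity map.
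\item[(D4)] If $J$ is a continuous invertible matrix function, then $\deg(J^2F,U)=\deg(F,U)$. Each framing is twisted an even number of times.
\item[(D5)] On $(\mathbb C\setminus0)\times\R^2$, the map
\[
(\xi,a,b)\mapsto\Big(\tfrac{\xi}{|\xi|}(|\xi|-1+ia),\,b\Big)
\]
has degree one. Its zero set is a round circle with once-twisted framing, which represents the suspended Hopf map.
\end{itemize}

\begin{definition}[Invariants]
For $P\in\mathcal C_m$ with fixed point $p$, put $F_P(y,s)=y-p-s(P(y)-p)$ and
\[
w(P)=\deg\big(F_P,(\Int Y\setminus\{p\})\times(0,1)\big).
\]
For $k\ge1$, put $w_k(P)=w(P^k)$.
\end{definition}

Thus $w$ counts, with their framings, the circles of extra fixed points that arise when $P$ is scaled down to a constant. The next proof includes the compactness needed for this definition.

\begin{lemma}\label{lem:square}
Let $P_t:Y\to\Int Y$, $0\le t\le1$, be a $C^1$-continuous path with $P_0,P_1\in\mathcal C_m$. Suppose $P_t$ has a linearly stable fixed point $p_t$ depending continuously on $t$. Put $U=\{(y,t):y\in\Int Y\setminus\{p_t\},\ 0<t<1\}$. Then
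\begin{equation}\label{eq:square}
w_k(P_0)+w_k(P_1)=\deg\big(y-P_t^k(y),U\big).
\end{equation}
\end{lemma}

\begin{proof}
Replacing $P_t$ by $P_t^k$, we may take $k=1$. For $(s,t)\in[0,1]^2$ put
\[
\mathcal F(y,s,t)=y-p_t-s(P_t(y)-p_t).
\]
All the matrices $I-sDP_t(p_t)$ are invertible. By compactness and $C^1$ continuity, there are $c,r>0$ such that $|\mathcal F|\ge c|y-p_t|$ whenever $|y-p_t|\le r$. Hence the zeros with $y\ne p_t$ form a compact set. They satisfy $y\in\Int Y$, by convexity. None lies over the side $s=0$, or over the corners $(1,0)$ and $(1,1)$. All degrees in (\ref{eq:square}) are therefore defined.

Restrict $\mathcal F$ to $y\ne p_t$, and let $(s,t)$ run along a path in the square from $(0,0)$ to $(0,1)$. By (D2), the degree does not depend on the path. Along the side $s=0$ it is zero. Along the other three sides it is the sum of the three terms in (\ref{eq:square}), by (D1) and (D3).
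\end{proof}

\begin{theorem}\label{th:invariant}
Each $w_k$ is constant on the components of $\mathcal C_m$. It is unchanged when $P$ is replaced by the map $(y,\tilde y)\mapsto(P(y),0)$ in any higher dimension. For each $P$, $w_k(P)=0$ for all large $k$.
\end{theorem}

\begin{proof}
Along a path in $\mathcal C_m$ the fixed point moves continuously and is the only periodic point. The right side of (\ref{eq:square}) is then zero. The second claim follows from (D1) and (D3). For large $k$, $P^k$ is a Euclidean contraction, so $F_{P^k}$ vanishes only at $y=p$.
\end{proof}

It remains to find stable maps on which these invariants are nonzero. Let $m=3$ and $\nu=(0,0,1)$. Let $\psi:[0,\infty)\to\R$ be smooth and nondecreasing, with $\psi(r)=2\pi r$ for $r\le2/3$ and $\psi(1)=2\pi$. Define $H_\psi(y)$ by rotating $\nu$ about the axis $y/|y|$ through the angle $\psi(|y|)$. Near the origin this is $\exp(2\pi\hat y)\nu$, where $\hat yv=y\times v$, so $H_\psi$ is smooth on $\R^3$. On the unit ball, with its boundary collapsed to a point, it is the Hopf map $S^3\to S^2$ up to homotopy.

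\begin{lemma}\label{lem:hopf}
$H_\psi^2\equiv\nu$, so that $H_\psi\in\mathcal C_3$, and $w(H_\psi)=1$.
\end{lemma}

\begin{proof}
The map takes values in the unit sphere, and on that sphere the rotation angle is $2\pi$. This proves the first claim.

Consider a zero of $F=F_{H_\psi}$ with $y\ne\nu$ and $0<s<1$. Then $y=(1-s)\nu+sH_\psi(y)$ and $H_\psi(y)\ne\nu$. It follows that $|y|<1$ and that $y$ is off the axis $\R\nu$.

Use spherical coordinates $(r,\vartheta,\varphi)$ with pole $\nu$, and their orthonormal frame $e_r,e_\vartheta,e_\varphi$. We have $\nu=\cos\vartheta\,e_r-\sin\vartheta\,e_\vartheta$, and the rotation sends $e_\vartheta$ to $\cos\psi\,e_\vartheta+\sin\psi\,e_\varphi$. Hence
\begin{multline}\label{eq:hopf}
F=(r-\cos\vartheta)e_r+\sin\vartheta\,(1-s+s\cos\psi)e_\vartheta\\
+s\sin\vartheta\sin\psi\,e_\varphi.
\end{multline}
The last two coefficients vanish only if $\psi=\pi$ and $s=1/2$. So the zeros form the single circle
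\[
r=\tfrac12,\qquad\vartheta=\tfrac\pi3,\qquad s=\tfrac12.
\]
There the differentials of the three coefficients are $dr+\sin\vartheta\,d\vartheta$, $-2\sin\vartheta\,ds$ and $-\pi\sin\vartheta\,dr$. They are independent.

Thus $F=R_\varphi F_0$, where $R_\varphi$ is rotation about $\nu$, and $F_0$ is a function of $(\sqrt{y_1^2+y_2^2},y_3,s)$ with a nondegenerate zero. Near this zero, deform $F_0$ to its linearization. Then deform the linear part through invertible matrices to $\operatorname{diag}(1,1,\pm1)$. Up to the changes allowed by (D3), the resulting map is that of (D5). By (D1) and (D2), $w(H_\psi)=1$.
\end{proof}

To reach the higher invariants, we pass the state through a cycle of $k$ disjoint cones and apply the Hopf map once per cycle.

\begin{theorem}\label{th:high}
Let $n\ge4$. For every finite set $E$ of odd positive integers there is a map $P_E\in\mathcal C_{n-1}$, equal to zero near the origin, such that
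\[
w_k(P_E)=1\iff k\in E.
\]
In particular, $\mathcal H_n$ has infinitely many components.
\end{theorem}

\begin{proof}
By Theorems \ref{th:components} and \ref{th:invariant}, it suffices to construct $P_E$ for $m=3$.

We first move the Hopf map into a narrow cone. Choose $\psi$ equal to $2\pi$ on $[3/4,\infty)$. Choose a smooth $\sigma:[0,\infty)\to[0,1]$, equal to zero on $[0,3/4]$ and to one on $[7/8,\infty)$. For $L\ge1$ put
\begin{align*}
\tilde H_L(y)&=\big(1+(L-1)\sigma(|y|)\big)H_\psi(y),\\
h_L(y)&=\big(\tilde H_L(L\nu+2Ly)-L\nu\big)/(2L).
\end{align*}
Let $B$ be the open ball with centre $-\nu/2$ and radius $1/(2L)$. Let $X$ be the union of $\partial B$ with the segment from the origin to the nearest point of $\partial B$. The map $h_L$ vanishes outside $B$ and takes values in $X$. Since $X\cap B=\emptyset$, we have $h_L^2=0$. Thus $L\mapsto h_L$ is a path in $\mathcal C_3$. The map $h_1$ is conjugate to $H_\psi$ by a similarity. By Lemma \ref{lem:hopf}, (D1), (D3) and Theorem \ref{th:invariant}, $w(h_L)=1$ for all $L$.

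For large $L$, the ball $\bar B$ lies in an arbitrarily narrow open circular cone $C$ with apex at the origin, and $X\subset C\cup\{0\}$. Fix $L>1$, $C$, and rotations $R_{k,i}$, for $k\in E$ and $i\in\Z/k$, so that the cones $R_{k,i}C$ are pairwise disjoint. Write $h=h_L$.

Choose a smooth $\chi:\R^3\to[0,1]$, equal to one on $\bar B$ and compactly supported in $C\cap\{|y|<1\}$. Put $q(y)=\chi(y)y$. This map fixes $\partial B$ and moves points of the segment toward the origin, so $q(X)\subset X$. With $\phi_0=h$ and $\phi_i=q$ for $i\ne0$, define
\[
P_E(y)=\sum_{k\in E}\ \sum_{i\in\Z/k}R_{k,i+1}\,\phi_i(R_{k,i}^{-1}y).
\]
This smooth map takes values in the unit ball. It sends $R_{k,i}C$ into $R_{k,i+1}C\cup\{0\}$, and vanishes near the origin and outside the cones.

On $R_{k,i}C$, the iterate $P_E^k$ is conjugate by $R_{k,i}$ to a composition $q^ahq^b$ with $a+b=k-1$. Such a composition has second iterate zero, because it takes values in $X$ and vanishes on $X$. Hence $P_E^{2k}=0$ on these cones, and $P_E\in\mathcal C_3$.

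The maps $q_t=(1-t)q+t\,\mathrm{id}$ also send $X$ into $X$. The same argument shows that $q_t^ahq_t^b$ is a path in $\mathcal C_3$, so $w(q^ahq^b)=w(h)=1$. All zeros counted by this invariant have $y\in C$.

Now suppose $y=sP_E^j(y)\ne0$. Then $y$ lies in some cone $R_{k,i}C$, and $P_E^j(y)$ lies in the same cone. Therefore $k$ divides $j$ and $j<2k$, so $j=k$. By (D1), $w_j(P_E)=0$ for $j\notin E$. For $j=k\in E$, each of the $k$ cones contributes one, and $k$ is odd. Thus $w_k(P_E)=1$.
\end{proof}

\begin{corollary}[No convex parameterization]
Let $n\ge4$. The images of finitely many continuous maps from convex sets into $\mathcal H_n$ always miss a nonempty open subset of $\mathcal H_n$. That subset contains polynomial systems with polynomial certificates.
\end{corollary}

\begin{proof}
Each image lies in one component. Any other component has the stated properties, by Theorems \ref{th:exact} and \ref{th:components}.
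\end{proof}

Adding controller states does not remove the obstruction. By Theorem \ref{th:invariant}, distinct maps $P_E$ remain in distinct components in every higher dimension, however the new states are coupled during the deformation.

For $n\ge7$, infinitely many components also contain invertible resets. Split $y=(y_1,y_2,y_3)\in\R^3\times\R^3\times\R^{m-6}$. The H\'enon-type map $(P_E(y_1)+\epsilon y_2,\epsilon y_1,\epsilon y_3)$ is an embedding, and lies in the component of $(P_E(y_1),0,0)$ for small $\epsilon>0$.

The invariants also show what must happen on the way from one component to another, when the nominal cycle is kept stable.

\begin{theorem}[Forced periodic orbits]\label{th:bif}
Let $P_t$ and $p_t$ be as in Lemma \ref{lem:square}.
\begin{enumerate}
\item If $w_k(P_0)\ne w_k(P_1)$, some $P_t$ has a periodic point other than $p_t$ whose period divides $k$.
\item Suppose $w_1(P_0)\ne w_1(P_1)$, and no fixed point of any $P_t$ has a nonreal multiplier of modulus one. Let $\ell\equiv1\pmod4$ be a prime with $w_\ell(P_0)=w_\ell(P_1)$, as holds for all large $\ell$. Then some $P_t$ has a point of least period $\ell$.
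\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from (\ref{eq:square}) and (D1).

For the second, suppose there is no point of least period $\ell$. Then $y-P_t(y)$ and $y-P_t^\ell(y)$ have the same compact zero set $Z\subset U$. Telescoping gives $y-P_t^\ell(y)=J(y,t)(y-P_t(y))$, where
\[
J=\sum_{j=0}^{\ell-1}\int_0^1D(P_t^j)\big(\tau y+(1-\tau)P_t(y)\big)\,d\tau.
\]
Write $\Lambda=DP_t(y)$. On $Z$,
\[
J=\sum_{j=0}^{\ell-1}\Lambda^j=\prod_{j=1}^{(\ell-1)/2}\Big(\Lambda^2-2\cos\tfrac{2\pi j}{\ell}\,\Lambda+I\Big).
\]
Near $Z$, deform $J$ linearly to this product, and then scale the cosines to zero. The roots of each quadratic remain nonreal and of modulus one. By hypothesis, the matrices stay invertible on $Z$, and hence on a neighbourhood of $Z$. The final matrix $(\Lambda^2+I)^{(\ell-1)/2}$ is a square. By (D1), (D2) and (D4), the right side of (\ref{eq:square}) is the same for $k=\ell$ as for $k=1$. The left sides are $0$ and $1$, a contradiction.
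\end{proof}

Two features of the setting are essential. The first is the prescribed invariant region. For maps on all of $\R^m$ fixing the origin, the rescaling $P(ty)/t$ joins a stable map to its linearization, but it does not preserve invariance of $Y$. The second is $C^1$ continuity. The maps $\epsilon P_E(y/\epsilon)$ tend to zero uniformly, although for $E\ne\emptyset$ their derivatives do not. Both features are present when one searches over the coefficients of polynomial systems certified on a given tube.

\section{Application Example}

Consider the four-state plant
\begin{align*}
\dot\theta&=1,&\dot y&=-\ln(3/2)\,y&&(\theta<1),\\
\theta^+&=0,&y^+&=u&&(\theta=1),
\end{align*}
where $y\in\R^3$ and the impulsive input satisfies $|u|<2$. A feedback $u(y)$ gives the return map $\frac23u$. Compare the two laws
\[
u_0(y)=\tfrac32\nu,\qquad u_1(y)=\tfrac32\exp(2\pi\hat y)\nu.
\]
The second has return map $H(y)=\exp(2\pi\hat y)\nu$, the position reached by $\nu$ after spinning for unit time with angular velocity $2\pi y$. The two laws have the same limit cycle. Every solution lands on it after at most one impact under $u_0$, and after at most two under $u_1$.

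The certificate for $u_1$ is explicit. Since $H^2$ is constant, the matrix $M_0=I+DH'DH$ satisfies $DH'(M_0\circ H)DH=DH'DH$. Here $T=1-\theta$, so the jump condition for the metric (\ref{eq:metric}) holds as soon as
\[
e^{2\mu}DH'DH\prec I+DH'DH.
\]
Because $\|DH\|\le2\pi$, the values $\mu=1/100$ and $\epsilon=1$ suffice.

Lemma \ref{lem:hopf} gives $w_1(H)=1$, while a constant map has $w_1=0$. Hence no path of certified systems joins the two closed loops, even if the flow and the reset are both allowed to change.

The failure can be seen on the segment $u_t=(1-t)u_0+tu_1$. The nominal cycle persists, and all its multipliers remain zero. By (\ref{eq:hopf}), a circle of other one-impact orbits appears at $t=1/2$, and at no other value of $t$. Each has a multiplier $1$ along the circle and a multiplier $0$, since $H$ takes values in a sphere. The third multiplier is therefore real. Also $w_\ell(H)=0$ for $\ell\ge2$. By Theorem \ref{th:bif}, for each prime $\ell=5,13,17,\dots$ congruent to $1$ modulo $4$, some system on the segment has an orbit with exactly $\ell$ impacts per period.

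\section{Conclusion}

The hybrid systems with a transverse contraction certificate on a fixed tube form a connected set if and only if the state dimension is at most three. In higher dimensions there are infinitely many components, each containing polynomial systems. Verification of a single system is convex and exact, but no finite collection of continuous convex parameterizations reaches every system that can be verified.

The invariants $w_k$ depend only on the return map, so they apply equally to cycles with several continuous phases that return to a fixed ball. We have not shown that they distinguish all components. Nor have we determined whether invertible resets occupy infinitely many components for $4\le n\le6$, or whether a nonzero invariant occurs in a mechanical model of walking.

\end{document}
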